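\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf The Inverse Problem of Linear-Quadratic Differential Games:
A Short Proof of the Corrected Frequency-Domain Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huang, Zhang and Zhu proposed a test for whether a stabilizing profile of linear feedback strategies is Nash for some positive semi-definite state weights, the control weights being normalized. The test consists of a circle criterion and a rank condition for each player. This paper gives a short, self-contained proof. The weight is read off from one value function, and the rank condition enters through a dimension count. Neither spectral factorization nor an existence theorem for Riccati equations is used. The printed statement needs three corrections, each justified by a counterexample: deviations must not be required to stabilize, the rank condition must be taken over complex vectors, and each player must face a controllable system. The same argument covers the excluded cases. If only stabilizing deviations are allowed, the rank condition drops out. If controllability is not assumed, one further explicit condition makes the test necessary and sufficient.
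\end{abstract}

\section{Introduction}

In a non-cooperative differential game, several players steer a common state, each with a cost of their own. When the dynamics are linear and the costs quadratic, feedback Nash equilibria are described by coupled Riccati equations \cite{basar,engwerda}. The inverse problem starts from the strategies and asks for costs under which they form an equilibrium. It can be treated numerically as a convex feasibility problem \cite{ratliff,inga}.

For one player, analytical answers are classical. Kalman \cite{kalman} connected the optimality of a single-input regulator with the return difference inequality, or circle criterion. Fujii and Narazaki \cite{fujii} found a complete condition for several inputs, and Sugimoto and Yamamoto \cite{sugimoto} treated the problem with polynomial matrices. Huang, Zhang and Zhu \cite[Theorem~2]{huang} carried this line of work over to games. Their proof combines the Riccati characterization of equilibria, polynomial spectral factorization \cite{callier} and its extension to singular matrices, a converse to the Kalman equation based on the structure theorem for linear systems, and a detectability result from \cite{fujii}.

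In this paper, we prove their theorem without citing any of these results. Spectral factorization and the converse to the Kalman equation disappear altogether, and the two facts about optimal gains that remain take a few lines each. The idea is to ask by how much the energy of a control $u$ can exceed that of its deviation $u+Kx$ from the target strategy. The circle criterion makes this amount finite. It is then a quadratic form in the initial state, and its matrix gives the required weight by an explicit formula. Beyond linear algebra, the proof uses only Plancherel's theorem and the Cauchy--Schwarz inequality.

Read literally, \cite[Theorem~2]{huang} is false, so we must say which statement we prove. Theorem~\ref{thm:main} is the statement at which the argument of \cite{huang} aims: each player faces a controllable system, all deviations compete, and the vector in the rank condition is complex. Remark~\ref{rem:examples} shows that each of these points is needed. No case is lost through the corrections. Theorem~\ref{thm:main} also settles the problem for stabilizing deviations, and Theorem~\ref{thm:general} gives the exact answer for both notions without controllability.

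The tools are not new. Our value function is the available storage of Willems \cite{willems71,willems72}. The bound on it in the controllable case, and the rank argument in Proposition~\ref{prop:weight}, are versions of arguments in Gannot \cite[Lemmas~2.5 and~2.6]{gannot}, who adapts the latter from Megretski. Hughes \cite{hughes1,hughes2} identified the additional conditions for passivity and non-expansiveness of uncontrollable systems, and our condition (c) plays the same role as his. For one player and a controllable system, the criterion itself goes back to \cite{fujii,sugimoto}. What we contribute is the direct route from the storage function to the test, the corrections, and the form and short proof of the test without controllability.

\subsection{Notation}
We write $X'$ for the transpose, $X^*$ for the conjugate transpose, and $j=\sqrt{-1}$. For a real rational matrix, $X^\sim(s)\coloneqq X(-s)'$, which equals $X(s)^*$ on the imaginary axis. The closed right half-plane is $\mathbb{C}_+$ and its complement is $\mathbb{C}_-$. The space $L^2$ consists of real square-integrable signals on $[0,\infty)$, and $\hat w$ is the Laplace transform of $w$. A pair $(A,Q)$ is \emph{detectable} if no non-zero complex $x$ satisfies $Qx=0$ and $Ax=\lambda x$ with $\lambda\in\mathbb{C}_+$.

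\section{Problem Formulation}

Players $i=1,\dots,N$ act on the system
\[
\dot x=A_0x+\sum_{i=1}^N B_iu_i,\qquad x(0)=x_0\in\mathbb{R}^n,
\]
through strategies $u_i=-K_ix$ with $K_i\in\mathbb{R}^{m_i\times n}$. Player $i$ minimizes
\[
J_i=\int_0^\infty \big(x'Q_ix+|u_i|^2\big)\,dt\in[0,\infty],\qquad Q_i\succeq0 .
\]
This is the normalization $R_{ii}=I$, $R_{ik}=0$ for $k\ne i$, under which \cite[Theorem~2]{huang} is stated. A target profile $\mathbf{K}^\dag=(K_1^\dag,\dots,K_N^\dag)$ is given, and the weights $Q_i$ are to be chosen.

\begin{assumption}\label{ass:stable}
The matrix $F\coloneqq A_0-\sum_i B_iK_i^\dag$ is Hurwitz.
\end{assumption}

\begin{definition}
The profile $\mathbf{K}^\dag$ is \emph{Nash} if no player $i$ can lower $J_i$, from any initial state, by replacing $K_i^\dag$ with another gain. It is \emph{restricted Nash} if this holds for all replacements that keep the closed loop Hurwitz.
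\end{definition}

\begin{remark}
Definition~1 of \cite{huang} describes the restricted notion. The proof of Theorem~2 there, and the example that follows it, rely on the unrestricted one. We treat both.
\end{remark}

When the others follow the target, player $i$ faces the pair $(A_i,B_i)$ with $A_i\coloneqq F+B_iK_i^\dag$. Since $Q_i$ affects only $J_i$, the players can be treated one at a time. Outside the statements of the theorems we therefore fix a player and drop the index and the dagger. Thus $\dot x=Ax+Bu$ and $F=A-BK$. In terms of the deviation $w\coloneqq u+Kx$,
\begin{equation}\label{eq:dev}
\dot x=Fx+Bw,\qquad u=w-Kx .
\end{equation}
We first recall the standard description of best responses, with its proof.

\begin{proposition}\label{prop:best}
Let $Q\succeq0$. The gain $K$ is optimal among stabilizing gains if and only if some symmetric $P$ satisfies
\begin{equation}\label{eq:ric}
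B'P=K,\qquad Q=K'K-A'P-PA .
\end{equation}
It is optimal among all gains if and only if, in addition, $(A,Q)$ is detectable.
\end{proposition}

\begin{proof}
Let $P$ be the unique solution of $F'P+PF+Q+K'K=0$, and put $E=B'P-K$. Then \eqref{eq:ric} is solvable exactly when $E=0$. Differentiating $x'Px$ along \eqref{eq:dev} shows that an exponentially decaying trajectory costs
\begin{equation}\label{eq:cost}
x_0'Px_0+\int_0^\infty\big(|w|^2+2w'Ex\big)\,dt .
\end{equation}
If $E=0$, then $w=0$ minimizes \eqref{eq:cost}. If $Ex_0\neq0$, the gain $K+\epsilon E$ does better for small $\epsilon>0$, since it is stabilizing and gives $w=-\epsilon Ex$. This proves the first claim.

For the second we may allow complex $x_0$, because the costs of the real and imaginary parts add. Suppose $K$ is optimal among all gains, $Qx_0=0$, and $Ax_0=\lambda x_0$ with $\lambda\in\mathbb{C}_+$. The zero gain costs nothing from $x_0$, so neither does $K$. Hence $Kx_0=0$ and $Fx_0=\lambda x_0$, which forces $x_0=0$.

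Conversely, let $(A,Q)$ be detectable and let $G$ be any gain. The initial states from which $G$ has finite cost form an $(A-BG)$-invariant subspace. An eigenvector in it with eigenvalue in $\mathbb{C}_+$ would satisfy $Qx=0$ and $Gx=0$, contrary to detectability. So every trajectory of finite cost decays exponentially, and \eqref{eq:cost} applies to it.
\end{proof}

\section{Main Results}

We use the frequency-domain data of \cite{huang}. Write $(sI-A)^{-1}B=S(s)D(s)^{-1}$ with real polynomial matrices that are right coprime, meaning that $S(s)$ and $D(s)$ have no common non-zero null vector at any $s\in\mathbb{C}$. With $\tilde D\coloneqq D+KS$,
\begin{equation}\label{eq:fac}
(sI-A)S=BD,\qquad (sI-F)S=B\tilde D .
\end{equation}
The matrix $\tilde D(s)$ is invertible for $s\in\mathbb{C}_+$, since $\tilde D(s)z=0$ gives first $S(s)z=0$ and then $D(s)z=0$. Define
\[
\Phi\coloneqq\tilde D^\sim\tilde D-D^\sim D ,
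\]
and let $p$ be its rank over the rational functions. Euclid's algorithm, applied to the columns, gives a unimodular $L$ with $\Phi L=[\tilde\Phi\;\;0]$, where $\tilde\Phi$ has $p$ columns. Let $M$ consist of the last $m-p$ columns of $L$. Then $\Phi M=0$, and $M(s)$ is injective for every $s\in\mathbb{C}$. If $p=m$, conditions on $M$ are vacuous.

We begin with what every solution of \eqref{eq:ric} must satisfy.

\begin{proposition}\label{prop:kalman}
If \eqref{eq:ric} holds with $Q\succeq0$, then
\begin{equation}\label{eq:kalman}
\Phi=S^\sim QS,\qquad QSM=0,
\end{equation}
and $\ker Q$ contains no eigenvector of $A$ whose eigenvalue is on the imaginary axis.
\end{proposition}

\begin{proof}
By \eqref{eq:ric}, all complex $x,u$ satisfy
\begin{equation}\label{eq:square}
x^*Qx+2\re\,x^*P(Ax+Bu)=|u+Kx|^2-|u|^2 .
\end{equation}
The term with $P$ vanishes when $Ax+Bu=j\omega x$. Taking $x=S(j\omega)z$ and $u=D(j\omega)z$ gives $\Phi=S^\sim QS$ on the imaginary axis, hence everywhere. On the axis we then have $(SM)^*Q(SM)=0$, so $QSM=0$. Finally, if $Ax=j\omega x$ and $Qx=0$, taking $u=0$ gives $Kx=0$. Thus $Fx=j\omega x$ and $x=0$.
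\end{proof}

The first identity in \eqref{eq:kalman} is the Kalman equation. We will not need to solve it for $Q$. Instead, for $w\in L^2$ and the trajectory \eqref{eq:dev} starting at $x_0$, put
\begin{align*}
\Delta(x_0,w)&\coloneqq\int_0^\infty\big(|u|^2-|w|^2\big)\,dt,\\
V(x_0)&\coloneqq\sup_{w\in L^2}\Delta(x_0,w).
\end{align*}

\begin{proposition}\label{prop:weight}
Suppose $V$ is finite on $\mathbb{R}^n$. Then $V(x)=x'Px$ for a symmetric $P$, the matrix $Q\coloneqq K'K-A'P-PA$ is positive semi-definite, \eqref{eq:ric} holds, and
\begin{equation}\label{eq:rank}
\rank QS(\lambda)=\rank Q\quad\text{whenever }\re\lambda>0 .
\end{equation}
\end{proposition}

\begin{proof}
As $F$ is Hurwitz, $\Delta$ is a continuous quadratic form on $\mathbb{R}^n\times L^2$. Over a finite-dimensional space of inputs, its supremum is attained at a point linear in $x_0$, and so is a quadratic form in $x_0$. Increasing such spaces, with dense union, exhibits $V$ as a finite pointwise limit of quadratic forms. Hence $V(x)=x'Px$.

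Apply a constant $w$ on $[0,\tau]$ and continue with an arbitrary input. This gives
\[
V(x_0)\ge\int_0^\tau\big(|u|^2-|w|^2\big)\,dt+V(x(\tau)).
\]
Dividing by $\tau$ and letting $\tau\to0$, we find for all real $x,u$ that
\begin{align*}
0&\le|u+Kx|^2-|u|^2-2x'P(Ax+Bu)\\
&=x'Qx+2u'(K-B'P)x .
\end{align*}
The last expression is affine in $u$, so $B'P=K$ and $Q\succeq0$.

For $w\in L^2$ we have $x(t)\to0$, and integrating \eqref{eq:square} gives $\int_0^\infty x'Qx\,dt=V(x_0)-\Delta(x_0,w)$. Therefore
\begin{equation}\label{eq:cheap}
\inf_{w\in L^2}\int_0^\infty x'Qx\,dt=0\quad\text{for every }x_0 .
\end{equation}
Now let $\re\lambda>0$ and $\eta^*QS(\lambda)=0$. The row vector $c=\eta^*Q(\lambda I-F)^{-1}$ satisfies $cB=0$, by \eqref{eq:fac} and the invertibility of $\tilde D(\lambda)$. Hence $\frac{d}{dt}(e^{-\lambda t}cx)=-e^{-\lambda t}\eta^*Qx$ for every $w$, and
\[
|cx_0|^2=\Big|\int_0^\infty\! e^{-\lambda t}\eta^*Qx\,dt\Big|^2
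\le\frac{\eta^*Q\eta}{2\re\lambda}\int_0^\infty\! x'Qx\,dt .
\]
By \eqref{eq:cheap}, $c=0$, that is, $\eta^*Q=0$. So $QS(\lambda)$ and $Q$ have the same left kernel.
\end{proof}

\subsection{Cases when $(A_i,B_i)$ is controllable}

We can now prove the test of \cite{huang}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:stable} hold, and let every $(A_i,B_i)$ be controllable. Then $\mathbf{K}^\dag$ is Nash for some $Q_1,\dots,Q_N\succeq0$ if and only if each player $i$ satisfies both of the following:
\begin{itemize}
\item[(a)] $\Phi_i(j\omega)\succeq0$ for all $\omega\in\mathbb{R}$;
\item[(b)] no $s\in\mathbb{C}_+$ and non-zero $v\in\mathbb{C}^{m_i}$ satisfy $D_i(s)L_i(s)v=0$ and $v_1=\dots=v_{p_i}=0$.
\end{itemize}
It is restricted Nash for some $Q_1,\dots,Q_N\succeq0$ if and only if each player satisfies (a).
\end{theorem}

\begin{proof}
Condition (b) says that $D(s)M(s)$ is injective for all $s\in\mathbb{C}_+$.

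\emph{Step 1: necessity.} Under either notion, Proposition~\ref{prop:best} gives \eqref{eq:ric}, and \eqref{eq:kalman} gives (a). Under the unrestricted notion, $(A,Q)$ is also detectable. Suppose $D(\lambda)M(\lambda)v=0$ with $\lambda\in\mathbb{C}_+$. The vector $x=S(\lambda)M(\lambda)v$ satisfies $Ax=\lambda x$ by \eqref{eq:fac} and $Qx=0$ by \eqref{eq:kalman}, so $x=0$. Coprimeness gives $M(\lambda)v=0$, and hence $v=0$.

\emph{Step 2: (a) makes $V$ finite.} Let $x_0=0$ and $z=\tilde D^{-1}\hat w$. Then $\hat x=Sz$ and $\hat u=Dz$, so $|\hat u|^2-|\hat w|^2=-z^*\Phi z$ on the imaginary axis. By Plancherel's theorem, $\Delta(0,w)\le0$ for all $w\in L^2$. Given any $x_0$, use controllability to choose an input $w_0$ on $[0,1]$ that steers \eqref{eq:dev} from $0$ to $x_0$, with corresponding control $u_0$. Following $w_0$ by an arbitrary $w$ gives
\[
\int_0^1\big(|u_0|^2-|w_0|^2\big)\,dt+\Delta(x_0,w)\le0 .
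\]
Thus $V(x_0)<\infty$.

\emph{Step 3: sufficiency.} Take $Q$ from Proposition~\ref{prop:weight}. By Proposition~\ref{prop:best}, $K$ is optimal among stabilizing gains, and it remains to show that (b) makes $(A,Q)$ detectable. Let $Ax=\lambda x$ and $Qx=0$ with $\lambda\in\mathbb{C}_+$. Proposition~\ref{prop:kalman} disposes of $\re\lambda=0$, so let $\re\lambda>0$.

Put $z=\tilde D(\lambda)^{-1}Kx$. By \eqref{eq:fac},
\[
(\lambda I-F)x=BKx=(\lambda I-F)S(\lambda)z ,
\]
so $x=S(\lambda)z$. It follows that $QS(\lambda)z=0$ and $D(\lambda)z=\tilde D(\lambda)z-Kx=0$.

The Kalman equation gives $\rank Q\ge p$. By \eqref{eq:rank}, the kernel of $QS(\lambda)$ therefore has dimension at most $m-p$. By \eqref{eq:kalman} it contains the range of $M(\lambda)$, which has dimension $m-p$, so the two coincide. Thus $z=M(\lambda)v$ with $D(\lambda)M(\lambda)v=0$. Condition (b) gives $v=0$, and so $x=0$.
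\end{proof}

\begin{remark}\label{rem:examples}
None of the three corrections to \cite[Theorem~2]{huang} can be omitted. One player is enough to show this. In each example $F$ is Hurwitz, $\Phi=0$ and $L=M=I$.

\textbf{Deviations:} Let $A=B=1$ and $K=2$. Then $D=s-1$, and (b) fails at $s=1$. Yet $P=2$ and $Q=0$ solve \eqref{eq:ric}. So (b) is not necessary for the restricted notion.

\textbf{Complex vectors:} Let
\[
A=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\qquad B=I,\qquad K=2I .
\]
Here $S=I$ and $D=sI-A$. As $A$ has no real eigenvector, (b) holds if only real $v$ are tested, as in \cite{huang}. But the Kalman equation forces $Q=0$, and then the zero gain is better than $K$.

\textbf{Controllability:} Let $A=-I_2$, $B=[1\;\,0]'$ and $K=[0\;\,1]$. Then $S=B$ and $D=\tilde D=s+1$, so (a) and (b) hold. However, \eqref{eq:ric} forces $Q_{11}=0$ and $Q_{12}=2$, which is impossible for $Q\succeq0$. The profile is not Nash in either sense. The proof in \cite{huang} uses controllability tacitly when it infers $X=0$ from $XS\equiv0$ for a constant matrix $X$.
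\end{remark}

\subsection{The general case}

In a game, one player often cannot control the whole state. Controllability entered the proof above only in Step~2, so we need only decide when $V$ is finite. The next theorem does this and assumes nothing beyond stability of the target.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:stable} hold, and consider the condition
\begin{itemize}
\item[(c)] $M_i^\sim(s)D_i^\sim(s)K_i^\dag(sI-F)^{-1}$ is a polynomial matrix.
\end{itemize}
The profile $\mathbf{K}^\dag$ is Nash for some $Q_1,\dots,Q_N\succeq0$ if and only if each player satisfies (a), (b) and (c). It is restricted Nash for some such weights if and only if each player satisfies (a) and (c). Condition (c) may be omitted for any player with $p_i=m_i$ or with $(A_i,B_i)$ controllable.
\end{theorem}

\begin{proof}
Step~1 gives the necessity of (a) and, for the unrestricted notion, of (b). For (c), rewrite \eqref{eq:ric} as
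\[
Q+K'K=(-sI-F')P+P(sI-F).
\]
Multiply on the left by $S^\sim$, and use $S^\sim(-sI-F')=\tilde D^\sim B'$ and $B'P=K$. This yields
\[
S^\sim Q=D^\sim K+S^\sim P(sI-F).
\]
Since $M^\sim S^\sim Q=0$ by \eqref{eq:kalman}, the matrix in (c) equals the polynomial matrix $-M^\sim S^\sim P$.

Conversely, (a) and (c) make $V$ finite by Lemma~\ref{lem:finite} in the Appendix, and Step~3 applies unchanged. If $p=m$, then (c) is vacuous. If $(A,B)$ is controllable, Step~2 takes the place of the lemma.
\end{proof}

In the last example of Remark~\ref{rem:examples}, the matrix in (c) is $[\,0\;\;(1-s)/(1+s)\,]$, so the test correctly rejects the profile.

\section{Conclusions}

With normalized control weights and a stabilizing target, one function decides the inverse problem. When the available storage $V$ is finite, its matrix supplies a weight under which the target gain is a best response among stabilizing gains. Finiteness follows from the circle criterion for a controllable pair, and from the circle criterion with (c) in general. The rank condition then holds exactly when this weight also rules out destabilizing deviations. We have not addressed the problem in which the control weights are unknown as well.

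\appendix

\subsection{Lemmas}

The following lemma is needed only for Theorem~\ref{thm:general}.

\begin{lemma}\label{lem:finite}
If $F$ is Hurwitz and (a) and (c) hold, then $V$ is finite on $\mathbb{R}^n$.
\end{lemma}

\begin{proof}
Fix $x_0$, and put $y=K(sI-F)^{-1}x_0$ and $f=D^\sim y$. For $w\in L^2$ and $z=\tilde D^{-1}\hat w$ we have $\hat u=Dz-y$. On the imaginary axis,
\begin{equation}\label{eq:freq}
|\hat u|^2-|\hat w|^2=|y|^2-z^*\Phi z-2\re\,z^*f .
\end{equation}
We split $f$ into a part that can be absorbed by completing the square and a part whose contribution integrates to zero.

By (c), $M^\sim f$ is polynomial. The matrix $M^\sim$ consists of rows of a unimodular matrix, so it has a polynomial right inverse. Hence $M^\sim(f-e)=0$ for some polynomial vector $e$. Over the rational functions, the kernel of $M^\sim$ is the range of $\Phi$, because $M^\sim\Phi=(\Phi M)^\sim=0$ and both spaces have dimension $p$. So $f=e+\Phi g_0$ for some rational $g_0$.

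Choose an integer $d\ge0$ such that $\Phi$ and $(\tilde D^\sim)^{-1}\Phi$ are $O(|s|^d)$ at infinity. Let $g$ be $(s-1)^{-d}$ times the sum of the principal parts of $(s-1)^dg_0$ at its poles in $\mathbb{C}_-$. Then $g=O(|s|^{-d-1})$, $g$ has no pole on the imaginary axis, and $g_0-g$ has none in $\mathbb{C}_-$. The two expressions
\[
f-\Phi g=e+\Phi(g_0-g)
\]
show that this vector has no pole on the axis and none in $\mathbb{C}_-$. As $\tilde D^\sim(s)$ is invertible for $\re s\le0$, the same is true of
\[
h\coloneqq(\tilde D^\sim)^{-1}(f-\Phi g)=(D\tilde D^{-1})^\sim y-(\tilde D^\sim)^{-1}\Phi g .
\]
Moreover $h$ is strictly proper, since $D\tilde D^{-1}=I-K(sI-F)^{-1}B$ is proper. Thus $h(j\omega)$ is the Fourier transform of a square-integrable signal supported on $t\le0$, and $\int\hat w^*h\,d\omega=0$.

Substitute $f=\Phi g+\tilde D^\sim h$ in \eqref{eq:freq}. By (a), $(z+g)^*\Phi(z+g)\ge0$, so
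\[
|\hat u|^2-|\hat w|^2\le|y|^2+g^*\Phi g-2\re\,\hat w^*h .
\]
Integrating over the axis gives
\[
2\pi\,\Delta(x_0,w)\le\int_{-\infty}^{\infty}\big(|y|^2+g^*\Phi g\big)\,d\omega .
\]
The right side is finite and does not depend on $w$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{basar}
T.~Ba\c{s}ar and G.~J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed. SIAM, 1998.

\bibitem{engwerda}
J.~Engwerda, \emph{LQ Dynamic Optimization and Differential Games}. Wiley, 2005.

\bibitem{ratliff}
L.~J. Ratliff, S.~Coogan, D.~Calderone, and S.~S. Sastry, ``Pricing in linear-quadratic dynamic games,'' in \emph{Proc. 50th Allerton Conf.}, 2012.

\bibitem{inga}
J.~Inga, E.~Bischoff, T.~L. Molloy, M.~Flad, and S.~Hohmann, ``Solution sets for inverse non-cooperative linear-quadratic differential games,'' \emph{IEEE Control Systems Letters}, vol.~3, 2019.

\bibitem{kalman}
R.~E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Engineering}, vol.~86, pp. 51--60, 1964.

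\bibitem{fujii}
T.~Fujii and M.~Narazaki, ``A complete optimality condition in the inverse problem of optimal control,'' \emph{SIAM J. Control Optim.}, vol.~22, pp. 327--341, 1984.

\bibitem{sugimoto}
K.~Sugimoto and Y.~Yamamoto, ``New solution to the inverse regulator problem by the polynomial matrix method,'' \emph{Int. J. Control}, vol.~45, 1987.

\bibitem{huang}
Y.~Huang, T.~Zhang, and Q.~Zhu, ``The inverse problem of linear-quadratic differential games: When is a control strategies profile Nash?'' arXiv:2207.05303, 2022.

\bibitem{callier}
F.~M. Callier, ``On polynomial matrix spectral factorization by symmetric extraction,'' \emph{IEEE Trans. Automat. Control}, vol.~30, 1985.

\bibitem{willems71}
J.~C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Automat. Control}, vol.~16, pp. 621--634, 1971.

\bibitem{willems72}
J.~C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, pp. 321--393, 1972.

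\bibitem{gannot}
O.~Gannot, ``Frequency criteria for exponential stability,'' arXiv:1910.10855, 2019.

\bibitem{hughes1}
T.~H. Hughes, ``A theory of passive linear systems with no assumptions,'' \emph{Automatica}, vol.~86, 2017; arXiv:1611.06140.

\bibitem{hughes2}
T.~H. Hughes, ``On the optimal control of passive or non-expansive systems,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018; arXiv:1703.08153.

\end{thebibliography}

\end{document}
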